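# Bandit Learning with Unobserved Predictable Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic methods have regret $O(\sigma\sqrt T)$ when each loss vector lies within $\sigma$ of a known function of the earlier ones. A learner with bandit feedback cannot evaluate this function, and Rakhlin and Sridharan asked when it can be estimated well. We determine the minimax regret, up to logarithmic factors, for Lipschitz processes on the simplex. The rate $\sigma\sqrt T$ survives for contracting processes, while expanding processes can force the worst-case rate $\sqrt T$. The critical class is that of nonexpansive processes, which contains all averages of the past. There the rate is $\min\{\sqrt{\sigma T},\sigma^{4/5}T^{3/5}\}$ for linear bandits and $\sqrt{\sigma T}$ for multiarmed bandits.

The lower bounds need only three arms, and they use secret sharing to hide the value of the process. The matching upper bounds reconstruct the sequence from sparse corrections. They also extend first-order path-length bounds to every nonexpansive process, linear or not, with arbitrary memory.

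## 1 Introduction

Prior knowledge about a sequence can reduce regret far below its worst-case value. Rakhlin and Sridharan [8] express such knowledge as a *predictable process*, a known sequence of maps $M_t:\mathcal X^{t-1}\to\mathcal X$. With full information they obtain regret of order $(\sum_t\sigma_t^2)^{1/2}$, whatever the maps are, where
$$\sigma_t=\|x_t-M_t(x_{1:t-1})\|_\infty .$$

Their bandit bound [8, Lemma 4] has an extra term, the squared error of the learner's estimate of $M_t(x_{1:t-1})$. At the end of their Section 3 they ask for which processes this term can be controlled. Hazan and Kale [6] had handled the running mean. For $M_t=x_{t-1}$, bounds of order $(\sum_t\sigma_t)^{1/2}$ were proved in [10, 1]. Zhang [12] recently obtained $(\sum_t\sigma_t^2)^{1/2}$ for this process in multiarmed bandits with oblivious losses. We show exactly how much of these guarantees extends to general Lipschitz processes.

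Let $\mathcal F$ be the probability simplex in $\mathbb R^n$ and let $\mathcal X=[-1,1]^n$. On round $t$, Nature picks $x_t\in\mathcal X$, possibly using the past moves. The learner picks $f_t\in\mathcal F$ and sees only $\langle f_t,x_t\rangle$. We call this model, which is the bandit model of [8], *mixed play*. In *pure play*, the multiarmed bandit, $f_t$ must be a vertex. As in [8], expected regret is measured against a fixed comparator:
$$\max_{f^*\in\mathcal F}\ \mathbb E\sum_{t=1}^T\langle f_t-f^*,x_t\rangle .$$

An *entry* is a pair $u=(t,i)$. Write $x_u=x_t[i]$ and $M_u(x)=M_t(x_{1:t-1})[i]$. We say that the process has *gain at most $L$* if there are weights $\alpha_{uv}\ge0$, with $v$ ranging over the entries of earlier rounds, such that for all $u,x,x'$,
$$|M_u(x)-M_u(x')|\le\sum_v\alpha_{uv}|x_v-x'_v|,\qquad \sum_v\alpha_{uv}\le L .$$

**Example 1.** The last move, the running mean, and the fading-memory and phase averages of [8] have gain at most one. An autoregressive model, clipped to $\mathcal X$, has gain at most the sum of the absolute values of its coefficients. The definition also allows nonlinear maps, and forecasts of one arm from the others.

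Define the minimax regret
$$\mathcal V=\sup_{M\text{ of gain}\le L}\ \ \inf_{\text{learner}}\ \ \sup_{\text{Nature with all }\sigma_t\le\sigma}\ \text{expected regret}.$$

**Theorem 1.** *Fix $n\ge3$, let $T$ be large, and let $T^{-1/2}\le\sigma\le1$. Uniformly over $\sigma$ and $L\in[0,1]$,*
$$\mathcal V^{\rm pure}=\tilde\Theta\left(\min\left\{\sigma\sqrt{\tfrac{T}{1-L}},\ \sqrt{\sigma T}\right\}\right),\qquad 
\mathcal V^{\rm mixed}=\tilde\Theta\left(\min\left\{\sigma\sqrt{\tfrac{T}{1-L}},\ \sqrt{\sigma T},\ \sigma^{4/5}T^{3/5}\right\}\right).$$
*For every fixed $L>1$, both values are $\tilde\Theta(\sqrt T)$. The lower bounds hold for fixed sequences, and the upper bounds hold for any strategy of Nature.*

**Reading the Rates.** At $\sigma=T^{-1/2}$ the total squared deviation is at most one. Up to logarithms, the regret is then as follows.

| | fixed $L<1$ | $L=1$ | fixed $L>1$ |
|---|---|---|---|
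| full information [8] | $1$ | $1$ | $1$ |
| bandit, mixed play | $1$ | $T^{1/5}$ | $T^{1/2}$ |
| bandit, pure play | $1$ | $T^{1/4}$ | $T^{1/2}$ |

A polynomial dependence on $T$ despite accurate predictions is also known for contextual bandits [11]. There the predictions are visible, and the obstacle is a large policy class.

**Where the Exponents Come From.** Take $L=1$. In $w\le1/\sigma$ rounds, Nature can accumulate a random sign of size $\sigma w$ on an arm that is costly to play. The process can later turn $T/w$ such signs into noise on the good arms, which causes regret $\sigma\sqrt{wT}$. To read a sign, the learner must put weight about $1/w$ on the costly arm, so reading all of them costs $T/w^2$. The two quantities agree at $w=(T/\sigma^2)^{1/5}$. The lower bound must also prevent the learner from profiting by reading only a few signs. The upper bound must show that no process hides information more effectively.

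Section 2 gives the lower bounds. Sections 3 and 4 give methods for pure and mixed play, Section 5 discusses what remains open, and Section 6 recalls a known bandit algorithm. All proofs are in the Appendix.

**Notation:** We put $\ell=\log(2nT)$ and assume $T\ge2$. The symbol $c$ denotes a positive absolute constant. A tilde hides powers of $\log T$ and factors depending on $n$ (and on $L$ when $L>1$). Terms with $1-L$ in the denominator are dropped from a minimum when $L=1$.

## 2 Lower Bounds

We use three arms; further arms can be copies of the third. All predictions are clipped to $\mathcal X$, which does not increase the gain. On rounds left over at the end of a construction, $x_t=M_t=0$.

### 2.1 Hiding a Sign in a Costly Arm

Call an amplitude $a$ and an integer length $w\ge1$ *admissible* if
$$\sigma/8\le a\le 1/4\qquad\text{and}\qquad a\le\sigma\sum_{j=0}^{w-1}L^j .$$
Set $a_k=a\sum_{j<k}L^j\big/\sum_{j<w}L^j$. Then $0\le a_k\le a_w=a$ and $0\le a_k-La_{k-1}\le\sigma$.

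> **Ramp with Symbol $s\in\{-1,0,1\}$**
>
> On the $k$-th of $w$ consecutive rounds, Nature draws a fresh $U_t$ uniformly from $[-\sigma/8,\sigma/8]$ and plays
> $$x_t=(U_t,\ U_t,\ \tfrac12+sa_k).$$
> The process predicts $(0,0,\frac12)$ if $k=1$, and $\big(0,0,\frac12+L(x_{t-1}[3]-\frac12)\big)$ otherwise.

These predictions have gain at most $L$ and error at most $\sigma$. On each ramp round, the learner's regret against either of the first two arms is at least $f_t[3]/8$.

For $s=\pm1$, the feedback is uniform on an interval $J_s$ with center $f_t[3](\frac12+sa_k)$ and half-length $(1-f_t[3])\sigma/8$. We say that the ramp *leaks* if, on one of its rounds, the feedback falls outside $J_{+1}\cap J_{-1}$. Both players can recognize this event.

**Lemma 2.** *Suppose the game begins with $B$ ramps whose symbols $s\in\{\pm1\}^B$ are drawn from any prior. Let $\Lambda$ be the number of ramps that leak.*

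1. *Given the learner's observations in these ramps, the law of $s$ is the prior conditioned on the values of the leaked symbols.*
2. *The expected regret in these ramps against arm 1 or arm 2 is at least $\kappa\,\mathbb E\Lambda$. Here $\kappa=\sigma/(128a)$ for mixed play and $\kappa=1/8$ for pure play.*

### 2.2 Affine Processes

Copying the hidden signs onto the first two arms already gives a polynomial separation from full information.

**Theorem 3.** *Let $T\ge9$ and $T^{-1/2}\le\sigma\le1$. In each case below, there is an affine process of gain at most one for which Nature can keep all $\sigma_t\le\sigma$ and force any learner to have expected regret at least*

1. *$c\sqrt{\sigma T}$ in pure play, using a fixed sequence;*
2. *$c\,\sigma^{3/4}\sqrt T$ in mixed play, using a fixed sequence;*
3. *$c\min\{\sqrt{\sigma T},\sigma^{4/5}T^{3/5}\}$ in mixed play, using an adaptive strategy.*

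### 2.3 Fixed Sequences and Secret Sharing

In the third case, Nature cancels every sign that leaks. A fixed sequence cannot do this, and the learner profits from each sign it reads. Two changes remove the difficulty.

First, the signs become shares of a secret key, using the construction of secret sharing from linear codes [7, 2]. The dual distance of the code makes a small set of shares useless. Its minimum distance lets a process of small gain recover the key.

Second, the key generates noise common to all arms, a device used in the lower bounds of [5]. One arm is then optimal on every round, so even a learner who finds the key cannot earn negative regret.

**Lemma 4.** *Let $L\ge1/2$, let $(a,w)$ be admissible, and put $r=\lceil\log_2(3/\sigma^3)\rceil$. If $T\ge128wr$, there is a process of gain at most $L$ such that every learner has expected regret at least*
$$c\,\min\left\{\frac{\kappa T}{w},\ a\sqrt{\frac{T}{wr}}\right\}$$
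*on some fixed sequence with all $\sigma_t\le\sigma$.*

## 3 Methods for Pure Play

In this section and the next, the process has gain at most $L\le1$.

### 3.1 Sparse Corrections

If the process is fed its own outputs, its error may grow on every round. Correcting a few random entries stops this growth, however long the memory is. The mechanism resembles filtering with intermittent observations [9].

**Lemma 5.** *Fix $b>0$ and $\tau_1,\dots,\tau_T\ge0$. Let $S$ be a random set of entries whose parts in different rounds are independent. Suppose $S$ contains each entry of round $t$ with probability at least $\min\{1,8\ell\tau_t/b\}$.*

*With probability at least $1-1/(2nT)$, the following holds simultaneously for all $x,\hat x\in\mathcal X^T$. If*

- *the deviations of $x$ satisfy $\sigma_t\le\tau_t+(1-L)b/2$ for all $t$,*
- *$|\hat x_u-x_u|\le b/2$ for $u\in S$, and*
- *$\hat x_u=M_u(\hat x)$ for $u\notin S$,*

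*then $|\hat x_u-x_u|\le b$ for every entry $u$.*

### 3.2 Learning the Corrections

Observing the corrections would be costly, so we treat each possible list of corrections as an expert. Let $b_0=2^{-\lceil\log_2T\rceil}$. A *scale* is one of the numbers $b_0,2b_0,4b_0,\dots,1$.

A *script* is a set of entries, each labeled by a multiple of $b_0$ in $[-1,1]$. We put a prior on scripts by choosing a size uniformly from $\{0,\dots,nT\}$ and then choosing a script of that size uniformly.

For use in Section 4, we allow two kinds of round. On a *plain* round, the learner observes one entry $x_t[i_t]$ exactly. At the end of any other round, it may receive a *reading* $z_u\in[-1,1]$, possibly inaccurate, of an entry $u$ of that round. In the present section all rounds are plain.

The *run* $\hat x$ of a script is defined recursively:

- if $u$ is in the script, $\hat x_u$ is its label;
- otherwise, if $u$ has a reading, $\hat x_u=z_u$;
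- otherwise, $\hat x_u=M_u(\hat x)$.

The script's *forecast* for $u$ is the label if there is one, and $M_u(\hat x)$ otherwise. It is available before the round, and it equals $\hat x_u$ on plain rounds. A script is *$b$-accurate* if $|\hat x_u-x_u|\le b$ for all $u$.

> **Multiscale Halving**
>
> Keep a separate pool of scripts for each scale $b$, initially containing all scripts. On round $t$:
>
> 1. Let $m_t^b[i]$ be a prior-weighted median of the forecasts for $(t,i)$ in pool $b$.
> 2. Start from $m_t^{b_0}[i]$ and project successively onto the intervals $[m_t^b[i]-b,\ m_t^b[i]+b]$, in increasing order of $b$. Output the result as $m_t[i]$.
> 3. If the round is plain, delete from pool $b$ every script whose forecast of $x_t[i_t]$ was off by more than $b$.

Combining predictors across scales is a known technique in realizable online regression [3]; see also the entropy bound of [4]. Call round $t$ a *mistake* of pool $b$ if $|m_t^b[i_t]-x_t[i_t]|>b$.

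**Lemma 6.** *Let $k_b$ be the smallest size of a $b$-accurate script. Pool $b$ makes $O(\ell(1+k_b))$ mistakes on plain rounds. On every round, $m_t\in\mathcal X$ and*
$$(x_t[i_t]-m_t[i_t])^2\le T^{-2}+16\sum_b b^2\,\mathbf 1\{t\text{ is a mistake of pool }b\}.$$

We pass the vectors $m_t$ to the Optimistic Log-Barrier algorithm of Section 6, which chooses the arms $i_t$.

**Theorem 7.** *Let $\Psi=\sum_t\min\{\sigma_t,\ \sigma_t^2/(1-L)\}$. For any strategy of Nature and any $\eta\in(0,1/4]$, this method has expected regret*
$$O\big(n\ell/\eta+\eta\, n\ell^2(1+\mathbb E\Psi)\big).$$
*If $\mathbb E\Psi\le\bar\Psi$, the choice $\eta=\frac14(\ell(1+\bar\Psi))^{-1/2}$ gives $O\big(n\ell^{3/2}\sqrt{1+\bar\Psi}\big)$.*

The forecaster needs neither $L$ nor the individual $\sigma_t$. At $L=1$, the theorem extends the first-order bounds of [10, 1] from $M_t=x_{t-1}$ to all processes of gain one, with worse dimension and logarithmic factors.

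For this class the first power of $\sigma_t$ is optimal. At $\sigma=T^{-1/3}$, Theorem 1 gives regret $\tilde\Omega(T^{1/3})$ even in mixed play. This excludes a bound $\tilde O\big((1+\sum_t\sigma_t^p)^{1/2}\big)$ for every $p>1$.

## 4 Methods for Mixed Play

Mixed play lets the learner add a small amount of a second arm to its move. To read the second arm's loss, it must subtract the first arm's loss, which is also unknown. We subtract a fine-scale forecast of that loss. Scripts then have to correct only the readings for which this forecast was wrong.

> **Multiscale Halving with Probes**
>
> Let $w$ be the least power of two with $w\ge8n\ell\,(T/\sigma^2)^{1/5}$. Put $\delta=1/w$ and $p=4n\ell/w$. Call a scale $b$ *large* if $b\ge2\sigma w$, and for large $b$ put $p_b=8n\ell\sigma/b$.
>
> Keep a *basic* pool at every scale. These pools receive no readings, and their medians are denoted $\bar m^b_t$. Keep also an *assisted* pool at each large scale. On round $t$:
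>
> 1. Form $m_t$ by Multiscale Halving, using assisted pools at large scales and basic pools at the others. Draw $i_t$ by Optimistic Log-Barrier.
> 2. Independently draw $\xi_t$ uniformly from $[0,1]$ and $j_t$ uniformly from $\{1,\dots,n\}$.
> 3. If $\xi_t>p$, play $e_{i_t}$ and update all pools as on a plain round. Otherwise play $(1-\delta)e_{i_t}+\delta e_{j_t}$.
> 4. Report the observed loss $y_t$ to Optimistic Log-Barrier as the loss of arm $i_t$.
> 5. For each large $b$ with $\xi_t\le p_b$, give assisted pool $b$ the following reading of $(t,j_t)$, clipped to $[-1,1]$:
> $$\big(y_t-(1-\delta)\,\bar m_t^{\delta b/2}[i_t]\big)/\delta .$$

For large $b$ we have $p_b\le p\le1/2$. Also $\delta b/2$ is a power of two in $[\sigma,1]$, so it is a scale whenever $\sigma\ge T^{-1/2}$.

**Theorem 8.** *Let $T^{-1/2}\le\sigma\le1$ and $\eta=\frac14(\sigma^2Tw)^{-1/2}$. For any process of gain at most one and any strategy of Nature with all $\sigma_t\le\sigma$, this method has expected regret $\tilde O(\sigma^{4/5}T^{3/5})$.*

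## 5 Further Questions

Theorem 1 concerns the hardest process of a given gain, and particular processes can be easier [6, 12]. Our methods enumerate exponentially many scripts, and we have not optimized the dependence on $n$. For mixed play with both an affine process and a fixed sequence, a gap remains between Theorem 3(2) and our upper bounds.

## 6 Auxiliary Results: Bandits with Visible Predictions

The following algorithm and its guarantee are due to Wei and Luo [10], up to constants. We include a short proof. Let $D$ be the Bregman divergence of $-\sum_i\log f[i]$.

> **Optimistic Log-Barrier**
>
> Let $g_1$ be uniform. On round $t$, given $m_t\in\mathcal X$:
>
> 1. Set $h_t=\arg\min_{h\in\mathcal F}\ \eta\langle h,m_t\rangle+D(h,g_t)$ and draw $i_t\sim h_t$.
> 2. Set $\tilde x_t=m_t+\dfrac{x_t[i_t]-m_t[i_t]}{h_t[i_t]}\,e_{i_t}$.
> 3. Set $g_{t+1}=\arg\min_{g\in\mathcal F}\ \eta\langle g,\tilde x_t\rangle+D(g,g_t)$.

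**Lemma 9.** *Suppose $i_t$ has law $h_t$ conditionally on the past and on $x_t\in\mathcal X$. For $\eta\in(0,1/4]$ and any $f^*\in\mathcal F$,*
$$\mathbb E\sum_t\big(x_t[i_t]-\langle f^*,x_t\rangle\big)\le2+\frac{n\log T}{\eta}+\eta\,\mathbb E\sum_t(x_t[i_t]-m_t[i_t])^2 .$$

## A Appendix

In the lower bounds, Nature's randomized strategies are specified without reference to the learner's algorithm. It therefore suffices to treat deterministic learners and then average over the learner's randomness. When Nature ignores the learner's moves, a lower bound on the average regret yields a bad fixed sequence.

**Proof of Lemma 2.** The intervals $J_{+1}$ and $J_{-1}$ have equal length. Feedback in their intersection thus has the same likelihood under both signs, and any other feedback is possible under only one sign. This includes the case $f_t[3]=1$, where the intervals are distinct points.

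Multiplying over rounds, the likelihood of the observations, as a function of $s$, is proportional to the indicator that $s$ agrees with the leaked values. This proves the first claim.

Put $\rho=\sigma/8\le a$ and $\gamma=f_t[3]$. Given the symbols and the past, the probability of a leak on the $k$-th round of a ramp is
$$\min\left\{1,\frac{\gamma a_k}{(1-\gamma)\rho}\right\}\le\frac{\gamma a_k+\gamma\rho}{(1-\gamma)\rho+\gamma\rho}\le\frac{16a\gamma}{\sigma}.$$
The regret on this round is $\gamma(\frac12+sa_k-U_t)\ge\gamma/8$. Summing over rounds proves the second claim for mixed play. In pure play a leak requires $\gamma=1$, which costs at least $1/8$. ∎

**Proof of Theorem 3.** Take $L=1$, an integer $1\le w\le1/\sigma$, and $a=\sigma w/4$. This pair is admissible, and $\kappa=1/(32w)$ in mixed play. Let $B=\lfloor T/(2w+1)\rfloor$. Since $w\le\sqrt T$ and $T\ge 9$, we have $B\ge1$, and hence $B\ge cT/w$.

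Nature plays $B$ ramps with symbols $s_j\in\{\pm1\}$, then $B$ ramps with symbols $s'_j$, and then $B$ final rounds. Let $t_j$ and $t'_j$ be the last rounds of the ramps carrying $s_j$ and $s'_j$. On the $j$-th final round,
$$x_t=M_t=(z_j,-z_j,1),\qquad z_j=\frac{x_{t_j}[3]+x_{t'_j}[3]-1}{8}=\frac{a(s_j+s'_j)}8 .$$
The process is affine and has gain at most one. If $\phi_j=f_t[1]-f_t[2]$, the learner's loss on this round is at least $z_j\phi_j$.

In every case below, the $s_j$ are independent, and $s'$ is determined by the observations in the first $B$ ramps. The second group of ramps therefore reveals nothing new and contributes nonnegative regret. By Lemma 2, an unleaked $s_j$ still has its prior law when the $j$-th final round begins.

*Cases 1 and 2.* Let the $s_j$ be uniform and let $s'=0$. The learner's expected loss on the final rounds is at least $-(a/8)\mathbb E\Lambda$. The better of arms 1 and 2 has loss $-(a/8)|\sum_js_j|$ on these rounds. By Lemma 2 and Khintchine's inequality, the average regret is at least
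$$(\kappa-a/8)\,\mathbb E\Lambda+(a/8)\sqrt{B/3}.$$
Choose $w=\lfloor1/\sigma\rfloor$ in pure play and $w=\lfloor\sigma^{-1/2}\rfloor$ in mixed play. In both cases $\kappa\ge a/8$, so the regret is at least $c\sigma\sqrt{wT}$, as claimed.

*Case 3.* Put $\epsilon=1/(8\sqrt B)$. For $\theta=\pm1$, strategy $\theta$ draws the $s_j$ independently with mean $2\epsilon\theta$. It sets $s'_j=-s_j$ if ramp $j$ leaked, and $s'_j=0$ otherwise.

Compare with the fixed arm whose final losses are $-\theta z_j$. The expected regret is at least $\mathbb E_\theta Y_\theta$, where
$$Y_\theta=\kappa\Lambda+\frac{a\epsilon}{4}\sum_{j\text{ unleaked}}(1+\theta\phi_j)\ge0 .$$
For any observations, $Y_{+1}+Y_{-1}\ge2B\min\{\kappa,a\epsilon/4\}$.

The Kullback–Leibler divergence between the two laws of $s$ is
$$2B\epsilon\log\frac{1+2\epsilon}{1-2\epsilon}\le16B\epsilon^2=\frac14.$$
Given $s$, the two strategies coincide. By Pinsker's inequality, the two laws of the observations are within $1/2$ in total variation. Hence
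$$\mathbb E_{+1}Y_{+1}+\mathbb E_{-1}Y_{-1}\ge B\min\{\kappa,a\epsilon/4\}\ge c\min\{T/w^2,\ \sigma\sqrt{wT}\}.$$
Take $w=\lfloor\min\{1/\sigma,(T/\sigma^2)^{1/5}\}\rfloor$. The second term is then the smaller one, and it has the claimed order. ∎

**Proof of Lemma 4.** Put
$$K=\Big\lfloor \frac{T}{32w}\Big\rfloor,\qquad N=\Big\lfloor\frac{K-1}{r}\Big\rfloor,\qquad \beta=\frac{a}{124},\qquad \epsilon=\frac1{4\sqrt N}.$$
Then $K\ge cT/w$, $N\ge cT/(wr)$, and $31Kw+N\le T$.

*The code.* A uniformly random subspace of $\mathbb F_2^{32K}$ of dimension $16K$ contains a given nonzero vector with probability below $2^{-16K}$. The same holds for its dual. At most $(16e)^{2K}<2^{11K}$ vectors have weight at most $2K$. By a union bound, there is a code such that it and its dual both have minimum distance greater than $2K$.

Fix such a code, and let $s$ be a uniform codeword, written with signs. By the dual distance, any $2K$ coordinates of $s$ are independent and uniform. Call the first $31K$ coordinates the *shares* and the last $K$ the *key*.

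*The sequence.* Let $\psi(z)=\cos(\pi z/2)\mathbf 1\{|z|\le1\}$, so that $\psi^2$ is a probability density. Divide $[-1,1]$ into $2^r$ intervals of equal mass, called cells. Every subinterval of $[-1,1]$ of length $\sigma$ has mass at least
$$\int_0^\sigma\sin^2(\pi z/2)\,dz\ge\sigma^3/3\ge2^{-r},$$
so every cell has length at most $\sigma$.

Let $\theta$ be the first sign of the key. Use $N$ disjoint groups of $r$ further key signs to select $N$ cells. Let $\bar Z_j$ be the left endpoint of the $j$-th selected cell. Draw $Z_j$ from $\psi^2$ conditioned on that cell, using fresh randomness.

Nature plays the shares in $31K$ ramps, followed by $N$ final rounds. On the $j$-th final round,
$$x_t=\beta\,(Z_j+\epsilon\theta,\ Z_j-\epsilon\theta,\ Z_j+\epsilon).$$
One of the first two arms is optimal on every round, so the regret on each round is nonnegative.

*The process.* Let $y\in\mathbb R^{31K}$ list the losses of arm 3 at the ends of the ramps, so that $y[k]=\frac12+as_k$. Let $\mathcal Y$ be the finite set of its possible values. Distinct codewords differ in more than $K$ shares. Thus $y$ determines the key, and distinct points of $\mathcal Y$ are at $\ell_1$ distance at least $2aK$. On $\mathcal Y$, define
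$$F_j(y)=\beta\,(\bar Z_j+\epsilon\theta,\ \bar Z_j-\epsilon\theta,\ \bar Z_j+\epsilon).$$
Each coordinate lies in $[-2\beta,2\beta]$, so it is $2\beta/(aK)$-Lipschitz on $\mathcal Y$ in the $\ell_1$ norm. McShane's formula
$$y\mapsto\min_{y'\in\mathcal Y}\Big\{F_j(y')[i]+\frac{2\beta}{aK}\|y-y'\|_1\Big\}$$
extends it to all $y$ with the same constant. Use this extension as the prediction on the $j$-th final round. Its gain is at most $31K\cdot2\beta/(aK)=1/2\le L$, and its error is $\beta|Z_j-\bar Z_j|\le\sigma$.

*The regret.* Condition on observations from the ramps for which $\Lambda\le K$. The leaked shares and the key together have at most $2K$ coordinates. By Lemma 2, the key is therefore still uniform. So $\theta$ is uniform, and the $Z_j$ are independent of $\theta$ and of each other, with density $\psi^2$.

With $\phi_j=f_t[1]-f_t[2]$, the feedback on the $j$-th final round, divided by $\beta$, is
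$$Z_j+\epsilon\theta\phi_j+\epsilon f_t[3].$$
Given the past, its two possible laws are translates of each other by some $|h|\le2\epsilon$. Their Hellinger affinity is
$$1-\tfrac12\|\psi(\cdot+h)-\psi\|_2^2\ge1-\tfrac12h^2\|\psi'\|_2^2\ge1-5\epsilon^2,$$
because $\|\psi'\|_2^2=\pi^2/4$.

Let $P_+$ and $P_-$ be the laws of all the final observations under $\theta=\pm1$. Integrating out the rounds from last to first shows that their affinity is at least $(1-5\epsilon^2)^N\ge11/16$. By Cauchy–Schwarz,
$$\int\min(dP_+,dP_-)\ge\tfrac12(11/16)^2>\tfrac15 .$$

The regret on the final rounds is at least $\beta\epsilon\sum_j(1+\theta\phi_j)$. The values of this expression at $\theta=\pm1$ are nonnegative and sum to $2\beta\epsilon N$. Its conditional expectation is therefore at least $\beta\epsilon N/5=\beta\sqrt N/20$.

Adding the cost of the ramps from Lemma 2, the average regret is at least
$$\kappa K\,\mathbb P(\Lambda>K)+\frac{\beta\sqrt N}{20}\,\mathbb P(\Lambda\le K)\ge\min\Big\{\kappa K,\frac{\beta\sqrt N}{20}\Big\}.\qquad∎$$

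**Proof of Lemma 5.** For an entry $u$ of round $t$, define recursively
$$d_u=\mathbf 1\{u\notin S\}\Big(\tau_t+\sum_v\alpha_{uv}d_v\Big).$$
These variables do not depend on $x$ or $\hat x$. Put $\lambda=4\ell/b$. We show by induction on $t$ that $\mathbb Ee^{\lambda d_u}\le2$.

Since $\sum_v\alpha_{uv}\le1$, convexity and the induction hypothesis give
$$\mathbb E\exp\Big(\lambda\sum_v\alpha_{uv}d_v\Big)\le\sum_v\alpha_{uv}\,\mathbb Ee^{\lambda d_v}+1-\sum_v\alpha_{uv}\le2 .$$
The event $u\notin S$ is independent of the earlier $d_v$. With $z=\lambda\tau_t$, its probability is at most $(1-2z)_+\le e^{-2z}$. Hence
$$\mathbb Ee^{\lambda d_u}\le1+e^{-2z}(2e^z-1)\le2 .$$

By Markov's inequality and a union bound, $\max_ud_u\le b/2$ except with probability at most $2nTe^{-2\ell}=1/(2nT)$.

It remains to check that $|\hat x_u-x_u|\le b/2+d_u$ for all $u$. This is assumed for $u\in S$. For $u\notin S$, induction on $t$ gives
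$$|\hat x_u-x_u|\le\sigma_t+\sum_v\alpha_{uv}\Big(\frac b2+d_v\Big)\le\tau_t+\frac{(1-L)b}2+\frac{Lb}2+\sum_v\alpha_{uv}d_v=\frac b2+d_u.\qquad∎$$

**Proof of Lemma 6.** The script that lists every entry with its rounded true value is accurate at every scale, so $k_b\le nT$. A script of size $k$ has prior weight at least $(nT+1)^{-1}\big(nT(4T+1)\big)^{-k}$.

A $b$-accurate script is never deleted from pool $b$. By the definition of the median, each mistake on a plain round deletes at least half of the pool's remaining weight. This proves the mistake bound.

Each projection moves a point toward a median in $[-1,1]$, so $m_t\in\mathcal X$. Projection onto an interval containing $x_t[i_t]$ cannot increase the distance to $x_t[i_t]$. If no pool makes a mistake, the final error is therefore at most $b_0\le1/T$.

Otherwise, let $b$ be the largest scale with a mistake. If $b=1$, the error is at most $2$. If $b<1$, the interval at scale $2b$ has length $4b$, and it and all later intervals contain $x_t[i_t]$. In both cases the error is at most $4b$. ∎

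**Proof of Theorem 7.** Fix the realized sequence $x$ and a scale $b$, and put $\tau_t=(\sigma_t-(1-L)b/2)_+$. For the analysis only, draw $S$ by including each entry of round $t$ independently with probability $\min\{1,8\ell\tau_t/b\}$.

By Markov's inequality, some realization of $S$ satisfies both the conclusion of Lemma 5 and $|S|\le16n\ell\sum_t\tau_t/b$. Labeling its entries with rounded true values gives a $b$-accurate script. Summing over the dyadic scales,
$$\sum_bb^2k_b\le16n\ell\sum_t\sigma_t\sum_{b:\,(1-L)b<2\sigma_t}b\ \le\ 64n\ell\,\Psi .$$
By Lemma 6, $\sum_t(x_t[i_t]-m_t[i_t])^2=O(\ell+n\ell^2\Psi)$ on every realization. Lemma 9 completes the proof. ∎

**Proof of Theorem 8.** Whether round $t$ is a mistake of a given pool is determined before $\xi_t$ is drawn. Since $p\le1/2$, the expected number of all mistakes of a pool is at most twice the expected number on plain rounds.

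*Basic pools.* The preceding proof, with $L=1$, gives $k_b\le16n\ell\sigma T/b$. Since $\sigma T\ge1$, the expected number of mistakes of basic pool $b$ is
$$A_b=O(n\ell^2\sigma T/b).$$
The scales that are not large therefore contribute
$$\sum_{b<2\sigma w}b^2A_b=O(n\ell^2\sigma^2Tw).\tag{1}$$

*Assisted pools.* Fix a large $b$. Its readings occur on the set $S_b=\{(t,j_t):\xi_t\le p_b\}$. This set is independent across rounds and contains each entry with probability $8\ell\sigma/b$. Lemma 5 thus applies with $\tau_t=\sigma$. Its conclusion holds for all sequences simultaneously, so Nature's adaptivity causes no difficulty.

On a round with a reading, $y_t=(1-\delta)x_t[i_t]+\delta x_t[j_t]$. The error of the reading is therefore at most
$$\delta^{-1}\big|x_t[i_t]-\bar m_t^{\delta b/2}[i_t]\big| .$$
It can exceed $b/2$ only if basic pool $\delta b/2$ makes a mistake on that round. By the independence of $\xi_t$, the expected number of readings with error above $b/2$ is at most $p_bA_{\delta b/2}$.

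On the event of Lemma 5, the script that replaces just these readings by rounded true values is $b$-accurate. Off that event, we use $k_b\le nT$. For the assisted pool, then,
$$\mathbb Ek_b\le\tfrac12+p_bA_{\delta b/2}=O\big(n^2\ell^3\sigma^2Tw/b^2\big),$$
where we used $\sigma^2T\ge1$. There are $O(\ell)$ scales, so Lemma 6 and (1) give
$$Q:=\mathbb E\sum_t(x_t[i_t]-m_t[i_t])^2=O(n^2\ell^5\sigma^2Tw).$$

*The regret.* Let $\delta_t=\delta\,\mathbf 1\{\xi_t\le p\}$ and
$$x'_t=(1-\delta_t)x_t+\delta_t\,x_t[j_t]\,(1,\dots,1)\in\mathcal X .$$
The learner's loss is $y_t=x'_t[i_t]$, and $\|x'_t-x_t\|_\infty\le2\delta_t$. Given the past and $x'_t$, the arm $i_t$ has law $h_t$. Applying Lemma 9 to $x'$ bounds the expected regret on $x$ by
$$2+\frac{n\log T}{\eta}+\eta\,(2Q+8\delta^2pT)+2\delta pT=\tilde O\Big(\sigma\sqrt{Tw}+\frac T{w^2}\Big)=\tilde O(\sigma^{4/5}T^{3/5}).\qquad∎$$

**Proof of Lemma 9.** For any $f$ in the relative interior of $\mathcal F$, the optimality conditions for $h_t$ and $g_{t+1}$ give
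$$\eta\langle h_t-g_{t+1},m_t\rangle\le D(g_{t+1},g_t)-D(g_{t+1},h_t),$$
$$\eta\langle g_{t+1}-f,\tilde x_t\rangle\le D(f,g_t)-D(f,g_{t+1})-D(g_{t+1},g_t).$$
Put $z=\eta(x_t[i_t]-m_t[i_t])\in[-\frac12,\frac12]$ and $\nu=g_{t+1}[i_t]/h_t[i_t]$. Keeping only coordinate $i_t$ of the divergence and maximizing over $\nu>0$,
$$\eta\langle h_t-g_{t+1},\tilde x_t-m_t\rangle-D(g_{t+1},h_t)\le z(1-\nu)-(\nu-1-\log\nu)\le z-\log(1+z)\le z^2 .$$
Adding the three inequalities yields
$$\eta\langle h_t-f,\tilde x_t\rangle\le D(f,g_t)-D(f,g_{t+1})+z^2.$$
Take $f=(1-1/T)f^*+g_1/T$. Then $D(f,g_1)\le n\log T$, and the total losses of $f$ and $f^*$ differ by at most $2$. Sum over $t$ and use that $\tilde x_t$ is conditionally unbiased for $x_t$. ∎

**Proof of Theorem 1.** *Upper bounds.* For $L\le1$, apply Theorem 7 with $\bar\Psi=T\min\{\sigma,\sigma^2/(1-L)\}\ge1$. In mixed play, use whichever of Theorems 7 and 8 gives the smaller bound. For $L>1$, apply Lemma 9 with $m_t=0$ and $\eta=1/(4\sqrt T)$.

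*Lower bounds for $L<1/2$.* Take $M_t=0$ and $x_t=\sigma(s_t,-s_t,0)$ with independent uniform signs $s_t$. The average regret is at least $\sigma\sqrt{T/3}$, while both claimed rates are at most $\sigma\sqrt{2T}$.

*Lower bounds for $1/2\le L\le1$.* Define
$$W^{\rm pure}=\min\Big\{\frac1{1-L},\frac1\sigma\Big\},\qquad W^{\rm mixed}=\min\big\{W^{\rm pure},(T/\sigma^2)^{1/5}\big\}.$$
In either model the claimed rate is $\sigma\sqrt{WT}$. Take $w=\lfloor W\rfloor$ and $a=\sigma w/4$. Since $L^j\ge1/4$ for $j\le1/(1-L)$, this pair is admissible. Since $w\le\sqrt T$ and $r=O(\log T)$, Lemma 4 applies for large $T$.

The second term in Lemma 4 is of order $\sigma\sqrt{wT/r}$. In mixed play the first term is $T/(32w^2)$, which is at least $\sigma\sqrt{wT}/32$ because $w^5\le T/\sigma^2$. In pure play it is $T/(8w)$, which is at least $\sigma\sqrt{wT}/8$ because $w^3\le\sigma^{-3}\le T/\sigma^2$. The regret is therefore at least $c\sigma\sqrt{WT/\log T}$.

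*Lower bounds for fixed $L>1$.* The pair $a=1/4$ and $w=1+\lceil\log(1/\sigma)/\log L\rceil=O(\log T)$ is admissible. In both models, $\kappa T\ge\sigma T/32\ge\sqrt T/32$. Lemma 4 gives regret $\Omega(\sqrt T/\log T)$. ∎
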